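# Chaotic Chimeras without Phase Lag in the Mean-Field Dynamics of Winfree Oscillators with Brief Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical populations of pulse-coupled oscillators can split into a synchronized group and an incoherent one. Pazó and Montbrió reduced these chimera states of the Winfree model to three ordinary differential equations, and observed numerically that they can be chaotic when the phase lag β is close to π/2. Here we prove that, for all sufficiently brief pulses, the same equations have attracting chaotic chimeras for a positive-measure set of intra-population couplings. For the neuronal phase response curve this holds at every lag in (−π/6, π/2), including zero. If the curve is lowered by an amount that vanishes with the pulse width, it holds at every lag in (−π/2, π/2), at arbitrarily weak coupling, and with the order parameter of the incoherent group in any prescribed range. The attractors carry physical SRB measures, and they also occur under a sufficiently small Lorentzian spread of frequencies. The construction requires weak coupling between the populations, and the stable synchronous state that coexists with the chimera is a rest state.

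## I. Introduction

In 2002, Kuramoto and Battogtokh found that identical, symmetrically coupled oscillators may separate into a coherent and an incoherent part [1]. Such patterns were later named chimera states [2]. A simple setting for them is a pair of populations [3]. Abrams, Mirollo, Strogatz and Wiley [4] analyzed this case for Kuramoto–Sakaguchi oscillators with the Ott–Antonsen (OA) ansatz [5]. Their chimeras obey a planar system, so they cannot be chaotic, and the stable ones have a phase lag β close to π/2.

Pazó and Montbrió [6] showed that the OA ansatz also applies to Winfree's pulse-coupled oscillators [7]. There the chimeras obey three ordinary differential equations (ODEs). For a fixed pulse and vanishing coupling, averaging returns the planar system of Ref. [4]. At finite coupling, and still with β near π/2, they found chaotic chimeras numerically.

Chaos has also been observed numerically in two populations of integrate-and-fire neurons [8], and of Kuramoto oscillators with two different phase lags [9]. Unequal lags also give new families of chimeras [10], and Winfree chimeras have been found on a ring [11]. On the rigorous side, Bick and Ashwin [12] proved the persistence of weak chimeras for specially designed coupling functions of phase differences. Their evidence for positive Lyapunov exponents at nonzero inter-population coupling is numerical. We know of no proof that the equations of Ref. [6] have a chaotic attractor. It is also unclear how far the conclusions drawn from Kuramoto oscillators apply to them [13].

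In this paper we prove that these equations have attracting chaotic chimeras whenever the pulses are brief enough and the couplings are suitably chosen. No phase lag is needed: the result covers the response curve $-\sin\theta$ of Ariaratnam and Strogatz [14]. With a vanishingly small offset of the response curve, the lag can be anywhere in the attractive range and the coupling can be arbitrarily weak.

In our chimeras the synchronized population stalls inside its own pulse. Meanwhile the other population spirals away from an unstable incoherent state, until its oscillation releases the first. The free rotation that follows brings the second population back close to the incoherent state. We show that this loop closes exactly at the ground state of a Schrödinger operator on a half-line, so its existence can be proved with a test function.

Several tools are borrowed. The description of a bottleneck by a linear second-order equation is due to Ermentrout and Kopell [15]. The planar equation for Dirac pulses was studied in Refs. [6,16]. The loop is of Shilnikov's type [17], and rescaling near homoclinic orbits to find strange attractors is a classical method [18–20]. The last step uses Berger's extension [21] of the Benedicks–Carleson theorem [22].

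## II. Two Populations of Winfree Oscillators

The model of Ref. [6] is

$$
\dot\theta_i^{(b)}=1+Q(\theta_i^{(b)})\big[\mu h^{(b)}+\nu h^{(b')}\big],\qquad h^{(b)}=\frac1{N_b}\sum_{j=1}^{N_b}P(\theta_j^{(b)}), \tag{1}
$$

where $\{b,b'\}=\{1,2\}$ and $\mu,\nu>0$. The phase response curve (PRC) and the pulse are

$$
Q(\theta)=\sigma-\sin(\theta+\beta),\qquad P(\theta)=\frac{2^n(n!)^2}{(2n)!}(1+\cos\theta)^n . \tag{2}
$$

The pulse has area $2\pi$ and width of order $n^{-1/2}$. The neuronal PRC is the one with $\sigma=\sin\beta$, for which $Q(0)=0$.

In the thermodynamic limit, on the OA manifold, the two order parameters satisfy [6]

$$
\dot Z_b=iZ_b+\big[\mu h(Z_b)+\nu h(Z_{b'})\big]\Big[i\sigma Z_b+\tfrac12\big(e^{-i\beta}-e^{i\beta}Z_b^2\big)\Big]. \tag{3}
$$

Here $h$ is the harmonic polynomial with boundary values $h(e^{i\theta})=P(\theta)$. In a chimera, $Z_1=e^{i\Psi}$ and $Z=Z_2$ lies in the open unit disc. The *three ODEs* consist of Eq. (3) for $b=2$ together with

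$$
\dot\Psi=1+\big[\mu P(\Psi)+\nu h(Z)\big]Q(\Psi). \tag{4}
$$

Let $F$ be the return map, which sends the value of $Z$ at $\Psi=-\pi$ to its value when $\Psi$ reaches $\pi$. During one return, an infinitesimal phase difference inside the first population is multiplied by

$$
\mathcal M=\exp\int\big[\mu P(\Psi)+\nu h(Z)\big]Q'(\Psi)\,dt . \tag{5}
$$

The same factor multiplies an infinitesimal value of $1-|Z_1|$.

An invariant probability measure is *physical* if it gives the time averages of a set of initial conditions of positive Lebesgue measure. It is *SRB* if it has a positive Lyapunov exponent and is absolutely continuous along unstable manifolds.

**Definition.** A *chaotic chimera* is an ergodic, physical SRB measure of $F$, compactly supported in $|Z|<1$, such that on its support:

1. the first population is transversally stable, with $\mathcal M\le1/2$ at every return;
2. the oscillators of the second population rotate, on average, strictly faster than those of the first.

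**Theorem 1.**

*(a) Let $-\pi/6<\beta<\pi/2$ and $\sigma=\sin\beta$. For every sufficiently large $n$ there are $\nu>0$ and a set $M_n\subset(0,\infty)$ of positive Lebesgue measure such that the three ODEs have a chaotic chimera for each $\mu\in M_n$.*

*(b) Let $|\beta|<\pi/2$, $S_0>0$ and $0<R_-<R_+<1$. There is $c>0$ such that the same conclusion holds for $\sigma=\sin\beta-c\,n^{-1/2}\cos\beta$. In addition, $\mu+\nu<S_0$, and $R_-<|Z(t)|<R_+$ at all times on the chimera.*

*In both cases $\nu\sqrt n$ is constant. There is a $C$ independent of $n$ such that $M_n$ has measure at least $1/(Cn)$, and on the chimera $|Z(t)|\le1-1/C$ and $\mathcal M\le e^{-\sqrt n/C}$. For the same parameters, Eq. (1) has a linearly stable, completely synchronized rest state.*

The proof occupies Secs. III–VI. Throughout, $C$ denotes positive constants that do not depend on the limit being taken.

## III. Limit of Brief Pulses

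Put $\epsilon=n^{-1/2}$ and $q=\tan\beta$. Fix $c\ge0$ and take $\sigma=\sin\beta-c\epsilon\cos\beta$, so that

$$
Q(\theta)=\cos\beta\,\big[q(1-\cos\theta)-\sin\theta-c\epsilon\big]. \tag{6}
$$

The variable $W=v+ix=i(1+Z)/(1-Z)$ maps the disc onto the half-plane $x>0$, and maps $e^{i\theta}$ to $-\cot(\theta/2)$. It obeys

$$
\dot W=\frac{1+W^2}{2}+\cos\beta\,\big[\mu h+\nu P(\Psi)\big]\Big[q+W-\frac{c\epsilon}{2}(1+W^2)\Big]. \tag{7}
$$

As $n\to\infty$ the pulse concentrates at $\theta=0$. Hence $h\to(1-|Z|^2)/|1-Z|^2=x$, locally uniformly with all derivatives.

To resolve the pulse we write $\Psi=\epsilon y$, with $|y|\le\pi/\epsilon$. Locally uniformly with all derivatives,

$$
\Pi_\epsilon(y):=\epsilon P(\epsilon y)\to\sqrt\pi\,e^{-y^2/4},\qquad K_\epsilon(y):=-\frac{Q(\epsilon y)}{\epsilon\cos\beta}\to y+c . \tag{8}
$$

On the whole range, $\Pi_\epsilon\le Ce^{-y^2/4}$ and $|K_\epsilon|\le C(1+|y|)$. Thus $g_\epsilon=\Pi_\epsilon K_\epsilon$ converges uniformly to $g(y)=\sqrt\pi\,(y+c)e^{-y^2/4}$.

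Define

$$
d=\frac{c+\sqrt{c^2+8}}2,\qquad m=\frac{e^{1/d^2}}{\sqrt\pi\,d},\qquad k=\frac{2+d^2}{4d^2}. \tag{9}
$$

The function $g$ has its unique maximum at $y_*=2/d=d-c$, where $mg=1$ and $mg''=-2k$. For small $\epsilon$, therefore, $g_\epsilon$ has a unique maximum at some $y_\epsilon\to y_*$, and $m_\epsilon:=1/g_\epsilon(y_\epsilon)\to m$. Moreover,

$$
D_\epsilon(y):=1-m_\epsilon g_\epsilon(y)\ \ge\ C^{-1}\min\{1,(y-y_\epsilon)^2\}. \tag{10}
$$

An isolated synchronized population stops rotating at $\mu\cos\beta=m_\epsilon$. For $c=0$ the limit $m=\sqrt{e/2\pi}$ is the threshold found in Ref. [6].

We choose the couplings close to this threshold:

$$
\mu\cos\beta=m_\epsilon\Big(1+\frac{\epsilon^2\delta}{k}\Big),\qquad \nu\cos\beta=p\,m\,d\,\epsilon,\qquad \lambda:=\frac{pm(2+d^2)}4 . \tag{11}
$$

The new parameters are $p>0$ and $\delta\in\mathbb R$. Equation (4) becomes, exactly,

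$$
\dot\Psi=D_\epsilon-\frac{\epsilon^2}{k}\Big[\delta\,m_\epsilon g_\epsilon+\lambda h\,\frac{K_\epsilon}{d}\Big]. \tag{12}
$$

Inside the bottleneck we use the variable $Y=k(y-y_\epsilon)/\epsilon$. There $\nu\cos\beta\,P=pmd\,\Pi_\epsilon\to p$. For bounded $Y$, Eqs. (7) and (12) converge with all derivatives to

$$
\dot W=\frac{1+W^2}2+(mx+p)(q+W), \tag{13}
$$

$$
\dot Y=Y^2-\delta-\lambda x . \tag{14}
$$

Let $\Phi_p^t$ be the flow of Eq. (13). When the first population is outside its pulse, the second follows the *free flow* $\Phi_0^t$.

The substitution $Y=-\dot\psi/\psi$ turns Eq. (14) into

$$
\ddot\psi=\big[\delta+\lambda\,x(\Phi_p^tW)\big]\psi . \tag{15}
$$

Hence $Y$ travels from $-\infty$ to $+\infty$ in a time $T(W,\delta)$ equal to the first positive zero of the solution with $\psi(0)=0$, $\dot\psi(0)=1$. Zeros are simple, so $T$ is smooth on the open set where it exists. We define

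$$
\mathcal T_\delta(W)=\Phi_p^{T(W,\delta)}(W),\qquad F_\infty=\Phi_0^{\pi}\circ\mathcal T_\delta\circ\Phi_0^{\pi}. \tag{16}
$$

**Lemma 1.** *On any compact set of pairs $(W,\delta)$ where $F_\infty$ is defined, $F$ is defined for large $n$ and converges to $F_\infty$ in the $C^2$ norm. The return times and the orbits $W(t)$ converge uniformly as well.*

*Proof.* We restrict $W$ to a compact set that contains all the limiting orbits in its interior. The convergence proved below keeps the true orbits in this set.

Write Eq. (12) as $\dot\Psi=D_\epsilon(1-U)$. Since $\epsilon K_\epsilon$ is bounded, Eq. (10) shows that for $|Y|\ge L$ the function $U$ and its derivatives in $(W,\delta)$ are $O(L^{-2}+\epsilon)$. Fix $L$ so that $|U|<1/2$ there for all small $\epsilon$. We split the return at $Y=\pm L$.

On the first piece we use the independent variable

$$
s=\int_{-\pi}^{\Psi}\frac{d\Psi}{D_\epsilon}=\Psi+\pi+\epsilon\int_{-\pi/\epsilon}^{y}\frac{m_\epsilon g_\epsilon}{D_\epsilon}\,dy, \tag{17}
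$$

which depends on $\Psi$ alone. Then $dt/ds=1/(1-U)$ and $dW/ds=\dot W/(1-U)$. These right-hand sides and their derivatives in $(W,\delta)$ are uniformly bounded.

For fixed small $y_0>0$, the range $|y-y_\epsilon|\ge y_0$ contributes $O(\epsilon)$ to the last term of Eq. (17). In the remaining range the integrand is $[1+O(y_0)+o(1)]/[k(y-y_\epsilon)^2]$. It follows that $s\to\Psi+\pi$ at fixed $\Psi<0$, and $s\to\pi+1/|Y|$ at fixed $Y<0$. By monotonicity there are two cases.

- For $s<\pi$ we have $\Psi\to s-\pi$, $\Pi_\epsilon\to0$ and $U\to0$. The limit is the free flow.
- For $\pi<s<\pi+1/L$ we have $Y\to-1/(s-\pi)$ and $U\to(\delta+\lambda x)/Y^2$. The limit is Eqs. (13) and (14), started at $Y=-\infty$.

The right-hand sides and their derivatives thus converge boundedly for every $s\ne\pi$. Dominated convergence and Gronwall's inequality, applied also to the first and second variational equations, give $C^2$ convergence of the transition map.

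On the second piece, $|Y|\le L$, the vector fields converge smoothly. The limiting orbit crosses $Y=-L$ and $Y=L$ once each and transversally, because $\dot Y>0$ for $|Y|\ge L$. This transition map therefore converges too.

The third piece is treated like the first, with $s$ measured from $Y=L$. The limit is Eqs. (13) and (14) for $s<1/L$, followed by the free flow for a time $\pi$. ∎

## IV. Planar Dynamics of the Incoherent Population

Let $0\le p<p_*:=(1+\sin\beta)/\cos\beta$, so that $\omega_p^2:=1+2qp-p^2>0$. With $w=v+mx+p$, Eq. (13) reads

$$
\dot x=xw,\qquad \dot w=\tfrac12\big[w^2-\mathcal N_p(x)\big]+mxw, \tag{18}
$$

where

$$
\mathcal N_p(x)=(1+m^2)x^2+2m(p-q)x-\omega_p^2 .
$$

This polynomial has exactly one positive root $x_c$. Hence there is exactly one equilibrium $W_c$, at $(x,w)=(x_c,0)$.

The key property of Eq. (18) is a monotone energy. Direct differentiation gives

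$$
E_p:=\frac{w^2}{x}+G_p(x),\qquad G_p(x):=\int_{x_c}^{x}\frac{\mathcal N_p(x')}{x'^2}\,dx',\qquad \dot E_p=2mw^2 . \tag{19}
$$

**Lemma 2.** *Every orbit of $\Phi_p$ in $x>0$ exists for all negative times and tends to $W_c$ as $t\to-\infty$. The point $W_c$ is an unstable focus. Its eigenvalues $\rho\pm i\Omega$ satisfy*

$$
\rho=\tfrac12mx_c,\qquad \rho^2+\Omega^2=\tfrac12\big[(1+m^2)x_c^2+\omega_p^2\big]. \tag{20}
$$

*Proof.* We have $G_p\to\infty$ both as $x\to0$ and as $x\to\infty$, so the sublevel sets of $E_p$ are compact. Backward orbits stay in them. The only invariant subset of $\{w=0\}$ is $W_c$, and LaSalle's principle gives the convergence.

The Jacobian at $W_c$ has trace $mx_c$ and determinant $x_c\mathcal N_p'(x_c)/2$. Using $\mathcal N_p(x_c)=0$ we obtain Eq. (20), which shows that $\Omega^2>0$. ∎

In particular, neither $\Phi_p$ nor $\Phi_0$ has an attractor in the half-plane. The chimera will come from their alternation.

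From now on $0<p<p_*$, and $W_c$, $x_c$, $\rho$ and $\Omega>0$ refer to $\Phi_p$. By Lemma 2 for $p=0$, the point

$$
W_*=\Phi_0^{-2\pi}(W_c)
$$

exists. The set

$$
\Gamma=\{\Phi_p^tW_*:t\le0\}\cup\{\Phi_0^tW_*:0\le t\le2\pi\}
$$

is a compact loop. It spirals out of $W_c$ and is carried back to $W_c$ by the free flow.

The first population must leave the bottleneck just when the second reaches $W_*$. To express this, put

$$
V(t)=\lambda\big[x(\Phi_p^tW_*)-x_c\big]\quad(t\le0),\qquad \delta=\kappa^2-\lambda x_c\quad(\kappa>0). \tag{21}
$$

Along the spiral, Eq. (15) becomes $-\ddot\psi+V\psi=-\kappa^2\psi$. We need a positive solution that decays at $-\infty$ and vanishes at $t=0$, that is, a ground state. We also need its binding energy to be large enough. Both requirements follow from a single condition:

$$
\int_{-\infty}^0\big(\dot\phi^2+V\phi^2\big)dt<-4\rho^2\int_{-\infty}^0\phi^2\,dt\quad\text{for some }\phi\in C_c^1(-\infty,0). \tag{22}
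$$

## V. Existence of a Bound State

**Proposition 1.**

*(a) If $c=0$ and $-\pi/6<\beta<\pi/2$, condition (22) holds for some $p\in(0,p_*)$.*

*(b) Given $\beta$, $S_0$ and $R_\pm$ as in Theorem 1(b), condition (22) holds for some $c>0$ and $p\in(0,p_*)$ such that $m<S_0\cos\beta$ and $\Gamma\subset\{R_-<|Z|<R_+\}$.*

Both parts use the following observation. Suppose that, along a sequence of parameters, there are $t_0\le0$ and $\ell>0$ such that $\rho/\ell\to0$ and

$$
\ell^{-2}V(t_0+t/\ell)\to V_\infty(t)
$$

locally uniformly on $t\le0$. Suppose also that $V_\infty$ is periodic, and that some $C^1$ function $\phi$ of the same period has $\oint(\dot\phi^2+V_\infty\phi^2)\,dt<0$. Then (22) holds far enough along the sequence.

Indeed, cut $\phi$ off outside a large number of periods. The two ends cost a bounded amount, so the resulting compactly supported function has negative energy. After rescaling, its Rayleigh quotient for $V$ is at most $-\ell^2/C$, which is eventually below $-4\rho^2$.

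### A. Neuronal phase response curve

*Proof of Proposition 1(a).* Here $\lambda=pm$. Let $p\uparrow p_*$. Then $\omega_p\to0$ and $p-q\to\sec\beta$, so that

$$
x_c\to0,\qquad \omega_p^2/x_c\to2m\sec\beta,\qquad W_c\to-p_* .
$$

Take $\ell=\sqrt{x_c}$, for which $\rho/\ell\to0$. In the variables $\tilde x=x/x_c$ and $\tilde w=w/\ell$, with time $\ell t$, Eq. (18) converges to

$$
\tilde x'=\tilde x\tilde w,\qquad \tilde w'=\tfrac12\tilde w^2-m\sec\beta\,(\tilde x-1). \tag{23}
$$

This system conserves $\tilde w^2/\tilde x+2m\sec\beta\,(\ln\tilde x+1/\tilde x)$. That function is proper and its only critical point is $(1,0)$, so every other orbit is periodic.

*Step 1: in these variables, $W_*$ does not tend to $(1,0)$.* Suppose that it does. Then $x(W_*)/x_c\to1$ and $v(W_*)\to-p_*$. Consider the free arc from $W_*$ to $W_c$. On it we use $w=v+mx$ and

$$
G_0(x)=1/x+(1+m^2)x-2mq\ln x+\text{const}.
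$$

At both ends $E_0\sim\mathcal E:=(1+p_*^2)/x_c\to\infty$. By Eq. (19), $E_0\sim\mathcal E$ on the whole arc, and $\int w^2dt=o(\mathcal E)$.

Suppose that $x$ has an interior maximum on the arc. There $w=0$ and $\dot w\le0$, so $\mathcal N_0(x)\ge0$ and $G_0(x)\sim\mathcal E$. This forces $x\sim\mathcal E/(1+m^2)$. The arc must then cross the range $\mathcal E/4\le(1+m^2)x\le\mathcal E/2$, where

$$
w^2=x(E_0-G_0)\ge\mathcal E^2/C .
$$

Since $w=d\ln x/dt$, this crossing gives $\int w^2dt\ge\min|w|\,\ln2\ge\mathcal E/C$, a contradiction.

So $x$ is largest at an end of the arc, and $x\to0$ uniformly on it. Then

$$
\dot v=\tfrac12(1+v^2-x^2)+mx(q+v)\ge\tfrac14 ,
$$

and $v$ gains at least $\pi/2$ along the arc. This is impossible, because $v\to-p_*$ at both ends.

*Step 2: the test function.* By Step 1, along some sequence $p\uparrow p_*$ the point $W_*$ lies outside a fixed small disc about $(1,0)$. By Lemma 2 its backward orbit meets the boundary of that disc at some time $t_0\le0$. Along a subsequence these meeting points converge to a point on a nonconstant periodic orbit of Eq. (23). On this orbit,

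$$
V_\infty=p_*m(\tilde x-1)=\gamma\big(\tfrac12\tilde w^2-\tilde w'\big),\qquad \gamma:=1+\sin\beta .
$$

Take $\phi=\tilde x^{-\gamma}$, so that $\phi'=-\gamma\tilde w\phi$. One integration by parts gives

$$
\oint\big(\phi'^2+V_\infty\phi^2\big)=\Big(\gamma^2+\frac\gamma2-2\gamma^2\Big)\oint\tilde w^2\phi^2 .
$$

This is negative when $\gamma>1/2$, that is, when $\beta>-\pi/6$. ∎

### B. Weak coupling

*Proof of Proposition 1(b).* At $m=0$ the equilibrium is $W_c=-p+i\omega_p$. As $p$ runs from $0$ to $p_*$, its modulus $|Z|$ varies continuously from $0$ to $1$. Fix $p$ so that this modulus is some $R_*\in(R_-,R_+)$.

Now let $c\to\infty$. By Eqs. (9), (11) and (20),

$$
m\to0,\qquad \rho\to0,\qquad \lambda m\to p/4\pi .
$$

At $m=0$ the free flow is the rotation $Z\mapsto e^{it}Z$, so $\Phi_0^{2\pi}$ is the identity. Smooth dependence on $m$ gives $|W_*-W_c|\le Cm$. On the other hand, by Eq. (19),

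$$
E_0(W_c)-E_0(W_*)=2m\int_0^{2\pi}w^2dt .
$$

The integral has a positive limit, because $x$ is not constant on the circle $|Z|=R_*$. Hence $|W_*-W_c|\ge m/C$, and along a subsequence $(W_*-W_c)/m\to\chi\ne0$.

At $m=0$ the linearization of Eq. (13) at $W_c$ is multiplication by $i\omega_p$. With $t_0=0$ and $\ell=1$ we therefore obtain

$$
V_\infty(t)=\frac{p}{4\pi}\,\mathrm{Im}\big(\chi e^{i\omega_pt}\big).
$$

This potential has zero mean. The function $\phi=1-\alpha V_\infty$ has energy $-2\alpha\oint V_\infty^2+O(\alpha^2)$, which is negative for small $\alpha>0$. So (22) holds far along the subsequence.

Finally, the free arc of $\Gamma$ tends to the circle $|Z|=R_*$. The spiral arc lies in $\{E_p\le E_p(W_*)\}$, which shrinks to a point of that circle. The two remaining requirements therefore hold for large $c$. ∎

## VI. Chaotic Chimera States

We now fix $\beta$, $c$ and $p$ as in Proposition 1.

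### A. Reduction to the quadratic family

**Proposition 2.** *Assume (22). For each large integer $j$ there are a smooth change of parameter $\delta\leftrightarrow a$ and smooth parameter-dependent local coordinates $(X_1,X_2)$ in which $F_\infty$ reads*

$$
(X_1,X_2)\mapsto(X_1^2+a,\,0)+B(X_1,X_2,a). \tag{24}
$$

*As $j\to\infty$, $B\to0$ in $C^2([-5,5]^3)$. Uniformly on this box, $T\to\infty$, and the orbits $W(t)$ of one return lie in arbitrarily small neighborhoods of $\Gamma$.*

*Proof.* Put $\Lambda=\rho+i\Omega$. A focus has no resonances, so Poincaré's linearization theorem gives a real-analytic coordinate $\zeta\in\mathbb C$ near $W_c$ with $\dot\zeta=\Lambda\zeta$. By Lemma 2 the flow extends this coordinate to the whole half-plane. Condition (22) implies $W_*\ne W_c$, so we may normalize $\zeta(W_*)=1$.

*Step 1: the decaying solution.* Let $\mathcal V(\zeta)=\lambda(x-x_c)$. For $\kappa>0$ consider the Volterra equation

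$$
J(\zeta,\kappa)=1+\int_{-\infty}^0\frac{1-e^{2\kappa s}}{2\kappa}\,\mathcal V(e^{\Lambda s}\zeta)\,J(e^{\Lambda s}\zeta,\kappa)\,ds . \tag{25}
$$

The function $\mathcal V(e^{\Lambda s}\zeta)$ and its $\zeta$-derivatives are $O(e^{\rho s})$, locally uniformly in $\zeta$. The iteration series therefore converges with all derivatives. Thus $J$ is smooth, $J(0,\kappa)=1$, and

$$
\psi_-(t)=e^{\kappa t}J(e^{\Lambda t}\zeta,\kappa)
$$

solves Eq. (15) along the orbit of $\zeta$. Up to a factor, it is the only solution that is square integrable at $-\infty$.

Since $V$ decays exponentially, the Dirichlet operator $-d^2/dt^2+V$ on $(-\infty,0)$ has essential spectrum $[0,\infty)$. By (22), its lowest eigenvalue is $-\kappa_*^2$ with $\kappa_*>2\rho$, and the eigenfunction has no interior zeros. Hence

$$
J(1,\kappa_*)=0,\qquad J(e^{\Lambda t},\kappa_*)>0\quad(t<0).
$$

*Step 2: coordinates near the exit point.* Write $\zeta=e^{i\vartheta+\Lambda s}$ near $\zeta=1$. Here $\vartheta$ is a branch of

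$$
\Theta(\zeta)=\arg\zeta-(\Omega/\rho)\ln|\zeta|,
$$

which is conserved by $\Phi_p$ modulo $2\pi$.

At $(\zeta,\kappa)=(1,\kappa_*)$ we have $\partial_sJ=\dot\psi_-(0)\ne0$. Differentiating Eq. (15) in $\kappa$ and integrating the Wronskian of $\psi_-$ and $\partial_\kappa\psi_-$ gives

$$
-\partial_\kappa J\;\dot\psi_-(0)=2\kappa_*\int_{-\infty}^0\psi_-^2\,dt ,
$$

so $\partial_\kappa J\ne0$ as well. In particular, $\vartheta$ and $r=J(\zeta,\kappa)$ are coordinates near $W_*$, depending smoothly on $\kappa$.

Let $\mathcal G(\vartheta,r,\kappa)$ be the $\zeta$-coordinate of the image of such a point under $\Phi_0^{2\pi}$. Then $\mathcal G(0,0,\kappa_*)=0$. At this point put $e_1=\partial_\vartheta\mathcal G$ and $e_2=\partial_\kappa\mathcal G$.

These two vectors are linearly independent over $\mathbb R$. Indeed, at fixed $r$ they are the images, under an invertible linear map, of $i+\Lambda\,\partial_\vartheta s$ and $\Lambda\,\partial_\kappa s$. The latter are independent because $\rho\ne0$ and $\partial_\kappa s=-\partial_\kappa J/\partial_sJ\ne0$.

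The tangent to the spiral $e^{\Lambda s}$ turns at a constant rate. Choose $s_*<0$ such that the tangent at $\xi_*=e^{\Lambda s_*}$ is parallel to $e_1$, and write $\xi_*=u_0e_1+\tau_0e_2$.

*Step 3: passage through the bottleneck.* Put $t_j=2\pi j/\Omega$ and $\eta=e^{-\rho t_j}=e^{-\Lambda t_j}$. Consider an orbit that enters the bottleneck at $\zeta=\eta\xi$. We take $(\xi,\kappa)$ in a small fixed compact neighborhood of $(\xi_*,\kappa_*)$, on which $\kappa>2\rho$. Shift time so that this orbit is $e^{\Lambda t}\xi$, for $t\ge-t_j$.

For $t\le0$ the function $J(e^{\Lambda t}\xi,\kappa)$ is bounded above and below by positive constants, and it has bounded derivatives in $(\xi,\kappa)$. The solution of Eq. (15) that vanishes at $-t_j$ is

$$
\psi(t)=\frac{\psi_-(t)}{I}\int_{-t_j}^t\psi_-^{-2},\qquad I=\int_{-t_j}^0\psi_-^{-2}.
$$

It is positive on $(-t_j,0]$, and

$$
\psi(0)=\psi_-(0),\qquad \dot\psi(0)=\dot\psi_-(0)+\frac{1}{I\,\psi_-(0)} .
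$$

We have $I\ge e^{2\kappa t_j}/C$, while the derivatives of $I$ of order $l\le2$ in $(\xi,\kappa)$ are $O(t_j^{\,l}e^{2\kappa t_j})$. Hence $1/I$ and its first two derivatives are $O(t_j^2e^{-2\kappa t_j})$. Because $\kappa>2\rho$, this is $o(\eta^4)$.

The next zero of $\psi$ is therefore close to the simple zero of $\psi_-$ near $t=-s_*$. It is a smooth function of $(\xi,\kappa,1/I)$, and it coincides with that zero when $1/I=0$. So the exit point is close to $W_*$, and its coordinates are

$$
\vartheta'=\Theta(\xi),\qquad r'=o(\eta^4)\ \text{ in } C^2 \text{ as a function of }(\xi,\kappa). \tag{26}
$$

Here $\Theta$ is the branch with $\Theta(\xi_*)=0$.

*Step 4: rescaling.* The map $F_\infty$ is conjugate, through $\Phi_0^\pi$, to the exit-to-exit map $\mathcal T_\delta\circ\Phi_0^{2\pi}$. We work with the latter. Set

$$
\vartheta=\eta u,\qquad r=\eta^4X_2,\qquad \kappa=\kappa_*+\eta\tau .
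$$

The next entry point is $\eta\xi$, where

$$
\xi=\eta^{-1}\mathcal G(\eta u,0,\kappa_*+\eta\tau)+O(\eta^3).
$$

The first term extends smoothly to $\eta=0$, with value $ue_1+\tau e_2$. Let $f(u,\tau,\eta)$ be $\Theta$ evaluated at this first term. For $(u,\tau)$ near $(u_0,\tau_0)$, Eq. (26) gives

$$
\eta u'=f(u,\tau,\eta)+O(\eta^3),\qquad X_2'=o(1),
$$

with both errors measured in $C^2$.

At $(u_0,\tau_0,0)$ we have $f=f_u=0$, by the choice of $\xi_*$. Also $f_\tau\ne0$, because $e_2$ is transverse to the spiral, and $f_{uu}\ne0$, because a logarithmic spiral has nonzero curvature. The implicit function theorem yields a solution $(u_\eta,\tau_\eta)\to(u_0,\tau_0)$ of the equations $f_u=0$ and $f=\eta u$.

With the derivatives of $f$ evaluated at this solution, put

$$
u=u_\eta+\frac{2\eta}{f_{uu}}X_1,\qquad \tau=\tau_\eta+\frac{2\eta^2}{f_{uu}f_\tau}\,a .
$$

Taylor's formula gives

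$$
f=\eta u_\eta+\frac{2\eta^2}{f_{uu}}(X_1^2+a)+O(\eta^3)
$$

in $C^2([-5,5]^3)$. Hence $X_1'=X_1^2+a+O(\eta)$, which proves Eq. (24).

Finally, $T\ge t_j$ and the exit points tend to $W_*$. This gives the last assertion. ∎

### B. Proof of Theorem 1

We use the following result.

**Theorem (Berger [21], Theorem 0.1 and Sec. 0.2).** *There are $a_0>-2$ and $b_0>0$ with the following property. Let $B:\mathbb R^3\to\mathbb R^2$ have $C^2$ norm less than $b_0$. Then, for a set of $a$ filling more than half of $[-2,a_0]$, the map (24) preserves an ergodic, physical SRB measure with no zero Lyapunov exponent.*

It is enough for $B$ to be defined and sufficiently small on $[-4,4]^3$. To see this, multiply $B$ by a cutoff equal to $1$ on $[-3,3]^3$. For $a\ge-2$, every orbit with $|X_1|\ge3$ or $a\ge1$ escapes to infinity, and $|X_2|$ is small after one step. The invariant measures are therefore supported where the cutoff has no effect.

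Fix $j$ large in Proposition 2, and then let $n\to\infty$. By Lemma 1, in the same coordinates, the true return map $F$ also has the form (24) with $B$ small. Berger's theorem gives the required measure. By Eqs. (11) and (21), $|d\mu/da|\ge1/(Cn)$, which gives the bound on the measure of $M_n$.

The orbits stay close to the compact loop $\Gamma$. This gives the bounds on $|Z(t)|$. Also $\mu+\nu\to m/\cos\beta$, which in case (b) is less than $S_0$. Three properties remain to be checked.

*Transversal stability.* On a fixed neighborhood of $\Psi=0$ we have $Q'\le-\frac12\cos\beta$. Outside it, $P\to0$ uniformly. Moreover $\nu h\to0$, and the return time is bounded. The time spent in $|Y|\le L$ is bounded below, and there $P\ge\sqrt n/C$. Equation (5) therefore gives $\mathcal M\le e^{-\sqrt n/C}$ on the whole box.

*Different frequencies.* On the OA manifold the density of the second population at $\theta=0$ is $x/2\pi$. Since $Q(0)=O(\epsilon)$ and $\mu h+\nu P$ is bounded, the flux through $\theta=0$ is $x[1+O(\epsilon)]/2\pi$.

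Near $\Gamma$ the function $x$ is bounded below, and $T\ge t_j$. For large $j$ the flux integrated over one return therefore exceeds $2$. All oscillators of the second population obey the same scalar equation, so their numbers of turns differ by a bounded amount. On average, each of them makes at least two turns for every turn of the first population.

*Complete synchronization.* If all phases in Eq. (1) equal $\epsilon y$, their velocity is $1-(\mu+\nu)\cos\beta\,g_\epsilon(y)$. By Eq. (11),

$$
(\mu+\nu)\cos\beta=m_\epsilon+pmd\,\epsilon+O(\epsilon^2)>m_\epsilon .
$$

Hence there is a rest point just below $y_\epsilon$, with $g_\epsilon'>0$. At this point $P>0$, while $P'$, $Q$, $Q'$ and $(PQ)'$ are negative.

For any population sizes, the eigenvalues of Eq. (1) there are

$$
(\mu+\nu)PQ',\qquad (\mu+\nu)(PQ)',\qquad (\mu+\nu)(PQ)'-2\nu P'Q .
$$

They belong, respectively, to perturbations with zero mean in each population, to equal shifts of the two populations, and to opposite shifts. All three are negative. This completes the proof of Theorem 1. ∎

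For $a$ near $0$ the map (24) has a hyperbolic attracting fixed point. The same argument therefore also gives stable *periodic* chimeras. These persist under small changes of $\mu$, $\nu$, $\sigma$ and $\beta$.

### C. Nearly identical frequencies

For identical oscillators the OA manifold is only neutrally stable [23]. If the natural frequencies are Lorentzian with center $1$ and half-width $\Delta>0$, it attracts the dynamics of the order parameters [5,6]. Equation (3) then acquires the term $-\Delta Z_b$ and becomes a system of four real ODEs.

**Corollary.** *In either part of Theorem 1, fix $n$ sufficiently large. For every sufficiently small $\Delta>0$ there is a positive-measure set of $\mu$ for which the return map of the four ODEs to $\arg Z_1=\pi$ has a physical SRB measure. On its support $|Z_1|\to1$ as $\Delta\to0$, while $|Z_2|\le1-1/C$.*

*Proof.* The equations are polynomial, so they are smooth across $\varrho:=1-|Z_1|=0$. Treat $a$ as a coordinate left fixed by the return map. For $\Delta=0$ the hypersurface $\varrho=0$ is invariant, with normal multiplier $\mathcal M\le e^{-\sqrt n/C}$.

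As $n\to\infty$, the map on this hypersurface converges in $C^2$ to $F_\infty$, which is an embedding of $[-5,5]^3$. Indeed, $\mathcal T_\delta$ is inverted smoothly by going back to the preceding zero of $\psi$. Extend this embedding to a diffeomorphism of the 3-sphere, and take its product with $\varrho\mapsto e^{-\sqrt n/C}\varrho$. Glue this product to the true return map by a cutoff that equals $1$ on $[-4,4]^3$ and is supported in $(-5,5)^3$.

For $\Delta=0$, the tangential derivative of the glued map and its inverse are bounded uniformly in $n$, while the normal multiplier tends to zero. For large $n$ the sphere $\varrho=0$ is thus 2-normally hyperbolic. A compact 2-normally hyperbolic manifold persists, and varies continuously in $C^2$, under $C^2$-small perturbations [24].

For small $\Delta$ there is therefore an invariant graph close to $\varrho=0$. On its part over $[-4,4]^3$ the true return map again has the form (24) with $B$ small, and Berger's theorem applies.

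The normal exponent of the resulting measure is negative. It is thus an ergodic SRB measure of the three-dimensional return map with no zero exponent, and such measures are physical [25]. Finally, for $\Delta>0$ the return map sends $\varrho=0$ into $\varrho>0$, and $0<\partial\varrho'/\partial\varrho<1$ nearby. The support therefore lies in the admissible region $|Z_1|<1$. ∎

## VII. Conclusions

The three ODEs of Pazó and Montbrió have attracting chaotic chimeras for all sufficiently brief pulses. With the neuronal PRC this happens at every phase lag in $(-\pi/6,\pi/2)$, and in particular for $Q(\theta)=-\sin\theta$.

If the PRC is lowered by an amount of order $n^{-1/2}$, the lag can be any number in $(-\pi/2,\pi/2)$. The total coupling can then be as small as desired, and the second population can stay arbitrarily close to uniform incoherence. So the averaged Kuramoto–Sakaguchi description, valid at weak coupling for each fixed pulse and PRC, does not hold uniformly over the family (2).

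The construction has limits. It gives no explicit bound on $n$, and it does not cover the region found numerically in Ref. [6] for $n=1$. The ratio $\nu/\mu$ is of order $n^{-1/2}$, the parameter windows have width of order $1/n$, and the attractors we obtain are thin. The coexisting synchronous state is at rest, although both populations rotate in the chimera. We have not proved the existence of chimeras in finite populations.

Several questions follow. One is whether the restriction $\beta>-\pi/6$ in Theorem 1(a) can be removed. Another is whether chimeras without phase lag can coexist with a *rotating* synchronous state. It would also be useful to know the smallest $n$ at which they appear, which numerical continuation of the loop $\Gamma$ could estimate.
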